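# Sparse Subspace Clustering Beyond Independence and Rotation Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when $\ell_1$ minimization represents a point in a union of subspaces using only points from its own subspace. Elhamifar and Vidal proved that it does so for independent subspaces. Later guarantees in terms of affinity allow intersections, but they assume points uniform on spheres and lose a logarithm of the number of points. We prove the same conclusion, for the same program, when each subspace carries an arbitrary symmetric log-concave distribution with well-conditioned covariance. Independence is replaced by a bound on an overlap parameter, which is zero for independent subspaces and never exceeds the normalized affinity. The bound does not depend on the dimension and is inverse polylogarithmic in the number of subspaces. In particular, a subspace may share a fixed fraction of its dimensions with the sum of the others, with no condition on angles.

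## 1. Introduction

Subspace clustering asks for the segmentation of unlabeled points lying in subspaces $S_1,\dots,S_n\subset\mathbb R^D$. Sparse subspace clustering (SSC) [5] collects the $N$ points in a matrix $Y$ and represents a point $y$ by solving

$$\min\|s\|_1\quad\text{subject to}\quad y=Ys. \tag{1}$$

For $y\in S_i$, a solution is *block sparse* if it is supported on the points drawn from $S_i$. Theorem 1 of Elhamifar and Vidal [5] guarantees this for points in general position when the subspaces are independent, that is, when $\dim\sum_jS_j=\sum_j\dim S_j$.

**Prior work on dependent subspaces.** Extensions of that theorem fall into three groups. Angle conditions [6] compare the spread of the data with the smallest principal angle, so they exclude intersections. Dual and nullspace conditions [21, 19, 11] allow intersections, and some are necessary and sufficient. However, they refer to auxiliary optimization problems, and it remains to decide which data satisfy them.

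Affinity conditions decide this for one model. Let $P_j$ be the orthogonal projector onto $S_j$, and let $\operatorname{aff}(S_i,S_j)=\|P_iP_j\|_F$. Soltanolkotabi and Candès [21, Theorem 2.8], the work closest to ours, draw $\rho d+1$ points uniformly from the unit sphere of each $d$-dimensional subspace. They prove block sparsity when

$$\max_{i\ne j}\frac{\operatorname{aff}(S_i,S_j)}{\sqrt d}\le\frac{c(\rho)\sqrt{\log\rho}}{\log N}. \tag{2}$$

The noisy versions [22, 25] use the same model. Rotation invariance is central to these proofs, because it makes the direction of the dual solution uniform on the sphere. Algebraic and sum-of-squares methods [23, 2] handle other distributions, but they say nothing about (1).

**Paper contributions.** We analyze (1) without any rotation invariance.

– The subspaces may carry different, arbitrary symmetric log-concave laws with well-conditioned covariances. Examples are Gaussian and Laplace laws and uniform laws on symmetric convex bodies. We know of no earlier affinity guarantee for this class.

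– For fixed sampling density, the tolerated affinity is $1/\operatorname{polylog}(n)$. Unlike (2), it does not tend to zero as the dimension grows.

– One hypothesis covers both small affinity and near independence. Condition (2) does not cover even independent subspaces when their angles are small.

– The main new tool is a stability theorem: the dual solution is close, up to sign, to an odd Lipschitz function of $y$.

The data are noiseless and the constants are not optimized. Our bound deteriorates polynomially with the sampling density, so (2) remains better for very densely sampled spheres.

## 2. Sparse representation and log-concave measures

In this section, we collect the facts used later. The letters $C,c$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, and $|\cdot|$ for volume or cardinality. A law on $\mathbb R^d$ is *standard* if it has an even log-concave density and identity covariance.

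### 2.1. Duality in a single subspace

Let $x_1,\dots,x_m\in\mathbb R^d$, $m\ge d$, be independent with law $\mu$. Let $y$ be independent of them with law $\nu$, and suppose both laws have densities. Put

$$X=[x_1,\dots,x_m],\qquad K=\{w:\|X^\top w\|_\infty\le1\}.$$

An index $a$ is *active* at $w$ if $|\langle x_a,w\rangle|=1$. Almost surely the data are in *general position*: any $d$ of the vectors $x_1,\dots,x_m,y$ are linearly independent, and no $w$ has more than $d$ active indices. Linear programming duality gives

$$\min\{\|s\|_1:Xs=y\}=\max_{w\in K}\langle y,w\rangle. \tag{3}$$

A feasible pair $s,u$ is optimal exactly when $\langle x_a,u\rangle=\operatorname{sgn}s_a$ on the support of $s$. Active columns are linearly independent, so the minimizer is unique for every right-hand side. For our $y$ it has exactly $d$ nonzero entries. Hence the maximizer $u$ is also unique, and its active set $B$ is the support of $s$.

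For $\lambda>0$, let $v$ be the Euclidean projection of $y/\lambda$ onto $K$. Equivalently, $v$ maximizes $\langle y,w\rangle-\frac\lambda2\|w\|^2$ over $K$. Its active set $B'$ has at most $d$ elements.

Let $u_I$ (for $|I|=d$) and $v_I$ be the two maximizers when only the constraints indexed by $I$ are kept. Let $H(w)=\{x:|\langle x,w\rangle|<1\}$. Inactive constraints do not affect the optimum of a convex program. Therefore $B'=I$ exactly when all of $I$ is active at $v_I$ and $x_a\in H(v_I)$ for every $a\notin I$. The same holds for $B$ and $u_I$. This gives a resampling property familiar from random convex programs [3, 7].

**(R)** Given $y$, $B$ and $(x_a)_{a\in B}$, the other points are independent with law $\mu$ conditioned on $H(u)$. The same holds with $B',v$ in place of $B,u$.

### 2.2. Log-concave measures

Linear images and independent sums of log-concave vectors are log-concave. A standard variable $\xi$ on $\mathbb R$ has a density that is at most $1$ and nonincreasing on $[0,\infty)$, and $\mathbb P(|\xi|>t)\le e^{1-t}$. A standard density on $\mathbb R^2$ is at least $c_0$ on the centered disc of radius $c_0$, for an absolute $c_0\in(0,1)$. See [17]. We also use five deeper results.

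**(F1) Slicing [13].** A standard density on $\mathbb R^k$ is at most $C^k$. Hence an even log-concave law on $\mathbb R^k$ with covariance $\succeq\sigma^2I$ gives mass at most $(Cr)^k$ to any ball of radius $r\sigma\sqrt k$.

**(F2) Norm bound [1].** If $\mu$ is standard and $m\ge d$, then $\|X\|\le C\sqrt m$ with probability at least $1-2e^{-c\sqrt d}$.

**(F3) Concentration [12, 9].** Under a standard law on $\mathbb R^d$, every $1$-Lipschitz function $g$ satisfies $\mathbb P(g>\mathbb Eg+t)\le C\exp(-ct/\sqrt{\log 2d})$.

**(F4) Regular ellipsoids [18, Chapter 7].** For every symmetric convex body $L\subset\mathbb R^d$ there is a centered ellipsoid $\mathcal E$ with the following property. For all $t\ge1$, at most $e^{Cd/t}$ translates of $t\mathcal E$ cover $L$, and at most $e^{Cd/t}$ translates of $tL$ cover $\mathcal E$.

**(F5) Stochastic localization [4, 14] and Guan's bound [10, 13].** Let $\nu$ be standard on $\mathbb R^d$ with compact support. There is a martingale of probability measures $\nu_t\propto e^{\langle\theta_t,x\rangle-t\|x\|^2/2}\nu$, with $\nu_0=\nu$, such that for continuous $F$,

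$$\mathrm d\!\int F\,\mathrm d\nu_t=\operatorname{Cov}_{\nu_t}(F,x)\,\mathrm dW_t,$$

where $W_t$ is a Brownian motion. Every $1$-Lipschitz function has variance at most $1/t$ under $\nu_t$. The covariance $\Gamma_t$ of $\nu_t$ satisfies $\mathbb E\operatorname{tr}\Gamma_t^2\le Cd$ for all $t>0$.

## 3. Block sparsity via stability of the dual solution

In this section, we first state the main theorem. We then study the dual solution in one subspace, and finally use it to exclude the points of the other subspaces.

### 3.1. Clustering dependent subspaces

Let $n\ge2$, $d_j=\dim S_j$ and $d_0=\min_jd_j$. Let $\mu_j$ have an even log-concave density on $S_j$, with covariance $\Sigma_j$. The matrix $Y_j$ consists of $N_j$ samples from $\mu_j$. All samples are independent, and $Y=[Y_1,\dots,Y_n]$ up to an unknown permutation. A single parameter $\rho\ge2$ bounds the sampling density and the conditioning:

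$$2d_j\le N_j\le\rho d_0,\qquad P_j\preceq\Sigma_j\preceq\rho P_j\qquad\text{for all }j. \tag{4}$$

A common rescaling of all the laws has no effect on (1).

Call a linear map $T:\mathbb R^D\to S_i$ *admissible* if it is the identity on $S_i$ and $\|TP_j\|\le1$ for all $j$. The *overlap* of $S_i$ with the other subspaces is

$$\omega_i=\min_{T\text{ admissible}}\ \max_{j\ne i}\frac{\|TP_j\|_F}{\sqrt{d_0}}.$$

Let $V_i=\sum_{j\ne i}S_j$ and $E_i=S_i\cap V_i$. The map $P_i$ is admissible. So is a map equal to the identity on $S_i$ and to the orthogonal projection onto $E_i$ on $V_i$; it exists because the two rules agree on $E_i$. Thus

$$\omega_i\le\min\left\{\max_{j\ne i}\frac{\operatorname{aff}(S_i,S_j)}{\sqrt{d_0}},\ \sqrt{\frac{\dim E_i}{d_0}}\right\}. \tag{5}$$

Moreover, $\omega_i=0$ forces $E_i=\{0\}$. So the subspaces are independent exactly when all overlaps vanish.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Assume (4), let $y$ be a new sample from $\mu_i$, and suppose that*

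$$\omega_i\le\varepsilon:=(\rho\log 2n)^{-C}.$$

*Then, with probability at least $1-N^{-3}-Cn\exp(-\varepsilon d_0^{1/3})$, the solution of (1) is unique and block sparse, and its support is a basis of $S_i$.*

The proof occupies §3.2–§3.4.

### 3.2. Stability in a single subspace

In §3.2 and §3.3 we use the notation of §2.1, with $\mu$ and $\nu$ standard and $2d\le m\le\rho d$. We will show that $u$ and $v$ have almost the same active set. It will follow that the slabs $H(u)$ and $H(v)$ almost coincide, and then that $u$ is close to $\pm v$.

**Lemma 1.** *There is an absolute $R\ge1$ such that, with probability at least $1-Ce^{-c\sqrt d}$,*

$$\|X\|\le C\sqrt m,\qquad \max_{w\in K}\|w\|\le R,\qquad 1-\mu(H(u))\ge\frac1{6\rho}.$$

**Proof.** The first bound is (F2). For a fixed unit vector $w$, the vector $X^\top w$ has density at most $1$. So for small $t$,

$$\mathbb P(\|X^\top w\|\le2t\sqrt m)\le(Ct)^m\le(Ct)^{2d}.$$

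Take a union bound over a $ct$-net of the sphere with at most $(C/t)^d$ points. For a small absolute $t$, it fails with probability at most $e^{-d}$. Together with the first bound, this gives $\|X^\top w\|\ge t\sqrt m\|w\|$ for all $w$. Hence we may take $R=1/t$.

For the third bound we follow [3]. Put $q=\mu(H(u))$ and add $l$ fresh samples. They all lie in $H(u)$ exactly when the active set of the enlarged program is contained in $\{1,\dots,m\}$. By exchangeability, $\mathbb Eq^l=\binom md/\binom{m+l}d$. These are the moments of $\mathrm{Beta}(m-d+1,d)$. Thus $1-q$ is distributed as the $d$-th smallest of $m$ independent uniform variables, and

$$\mathbb P\big(1-q<1/(6\rho)\big)\le\binom md(6\rho)^{-d}\le2^{-d}.\qquad∎$$

The next lemma combines regular ellipsoids with bounds on marginals, as Giannopoulos and Milman do in [8]. Its last step is a functional form of the Rogers–Shephard inequality [20].

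**Lemma 2.** *Let $W\subset\mathbb R^d$ be a subspace of dimension $1\le k<d$. If a Borel set $G$ meets every translate of $W$ in $k$-dimensional volume at most $V$, then $\nu(G)\le V(Cd/k)^{3k}$.*

**Proof.** Let $f$ be the upper semicontinuous density of $\nu$, and let $L=\{f\ge e^{-2d}f(0)\}$. This is a symmetric convex body. For $x\notin L$ we have $f(x/2)\ge\sqrt{f(x)f(0)}\ge e^df(x)$. Integrating gives $\nu(L)\ge1-(2/e)^d\ge1/4$.

Let $\mathcal E$ be given by (F4), with semi-axes $a_1\le\dots\le a_d$. Project onto the span of the $l$ shortest axes and take $t=d/l$. The projection of $L$ is covered by $e^{Cl}$ balls of radius $a_ld/l$. By (F1),

$$1/4\le e^{Cl}(Ca_ld/l^{3/2})^l,\qquad\text{so}\qquad a_l\ge cl^{3/2}/d.$$

By eigenvalue interlacing, the $l$-th shortest semi-axis of $\mathcal E\cap W$ is at least $a_l$. Hence

$$|\mathcal E\cap W|\ge(c/\sqrt k)^k\,a_1\cdots a_k\ge(ck/d)^k.$$

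Now take $t=d/k$. The set $\mathcal E\cap W$ is covered by $e^{Ck}$ sets $(z+tL)\cap W$, each contained in a translate of $2t(L\cap W)$. Therefore $|L\cap W|\ge(ck/d)^{2k}$.

For $z\in W^\perp$, let $g(z)$ be the supremum and $\bar f(z)$ the integral of $f$ over $z+W$. Put $h=k/d$. For $x\in z+W$ and $w\in L\cap W$ we have $f(w)\ge e^{-2d}f(x)$, and so

$$f((1-h)x+hw)\ge f(x)^{1-h}f(w)^h\ge e^{-2k}f(x).$$

Integrating over $w$ gives $\bar f((1-h)z)\ge e^{-2k}h^k|L\cap W|\,g(z)$. The left side has integral $(1-h)^{-(d-k)}\le e^k$ over $W^\perp$. Thus $\int g\le(Cd/k)^{3k}$, and $\nu(G)\le V\int g$. ∎

**Lemma 3.** *Fix $X$ in general position, $1\le k<d$ and $\kappa>0$. The probability over $y$ that at least $k$ entries of the minimizer in (3) satisfy $0<|s_a|\le\kappa$ is at most $(C\kappa\|X\|m^4/k^4)^k$.*

**Proof.** Write $s(y)$ for the minimizer. Fix a set $I$ of $k$ indices and signs $(\sigma_a)_{a\in I}$. Let $G$ be the set of $y$ with $0<\sigma_as_a(y)\le\kappa$ for all $a\in I$. If $y\in G$ and $r$ is supported on $I$ with $\sigma_ar_a\ge0$, then $s(y+Xr)=s(y)+r$, because the same dual vector certifies optimality.

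Suppose that $y,y'\in G$ and $y'-y=Xt$, with $t$ supported on $I$. Write $t=r-r'$ with $r,r'$ as above. Then $y+Xr=y'+Xr'$, so $s(y)+r=s(y')+r'$, and $t=s(y')-s(y)$.

Thus $G$ meets each translate of $\operatorname{span}\{x_a:a\in I\}$ inside a parallelepiped with edges $\kappa x_a$. Its volume is at most $(\kappa\|X\|)^k$. Apply Lemma 2 and sum over the at most $(2em/k)^k$ choices of indices and signs. ∎

**Lemma 4.** *Let $d\ge2$ and $\delta,p\in(0,1]$. Let $u,v$ be any vectors of norm at most $R$ with $1-\mu(H(u))\ge p$ and $\min_\pm\|u\pm v\|>\delta$. Then $\mu(H(u)\triangle H(v))\ge c\delta^2p^5$.*

**Proof.** Pass to the marginal of $\mu$ on a plane containing $u$ and $v$, and let $f$ be its density. The density of $\langle x,u\rangle$ is even and nonincreasing on $[0,\infty)$, so it is at most $1/2$ on $[1,\infty)$. Hence $\langle x,u\rangle\ge1+p/2$ with probability at least $p/4$. With $\ell=4/\sqrt p$, Markov's inequality gives $\mathbb P(\|x\|>\ell)\le p/8$. So there is a point $z$ with

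$$\|z\|\le\ell,\qquad\langle z,u\rangle\ge1+p/2,\qquad f(z)\ge cp^2.$$

Put $z_0=z/\langle z,u\rangle$ and $r=c_0p/3$. The disc $\Delta$ of radius $r$ about $z_0$ lies in the convex hull of $z$ and the centered disc of radius $c_0$. By log-concavity, $f\ge cp^2$ on $\Delta$.

Let $e$ be a unit vector orthogonal to $u$, and let $\gamma=\delta r/(5R\ell)$. On the segment $\{z_0+he:|h|\le r/2\}$ we have $\langle x,u\rangle=1$. Suppose that $\big||\langle x,v\rangle|-1\big|\le\gamma$ on the whole segment. After changing the sign of $v$ if needed, $w=v-u$ satisfies $|\langle x,w\rangle|\le\gamma$ there. Hence $|\langle z_0,w\rangle|\le\gamma$ and $|\langle e,w\rangle|\le2\gamma/r$. Since $z_0=u/\|u\|^2+\langle z_0,e\rangle e$, we get

$$\|w\|\le2\gamma/r+R(\gamma+2\ell\gamma/r)\le\delta,$$

a contradiction.

So some $x_0$ on the segment has $\big||\langle x_0,v\rangle|-1\big|>\gamma$. The disc of radius $\gamma/R$ about $x_0$ is contained in $\Delta$. It lies entirely inside or entirely outside $H(v)$, while exactly half of it lies in $H(u)$. The symmetric difference therefore has mass at least $cp^2\gamma^2/R^2\ge c\delta^2p^5$. ∎

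**Proposition 1.** *There are absolute constants $c_1,c_2>0$ such that, for $0<\delta\le1$, $\eta=c_1\delta^4\rho^{-10}$ and $\lambda=c_2\eta^6\sqrt m$,*

$$\mathbb P\Big(\min_\pm\|u\pm v\|>\delta\Big)\le Ce^{-c\sqrt d}+4e^{-\eta m}.$$

**Proof.** We may assume $\eta m\ge1$, since otherwise the bound exceeds $1$. Put $k=\lceil\eta m\rceil\le2\eta m$. For small $c_1$ we have $k<d$ and $6k\le m/4$. Set

$$\kappa=c\eta^4/\sqrt m,\qquad\tau=\eta/e^2,\qquad\lambda=\eta m\kappa\tau/R^2.$$

*Step 1: the active sets are close.* By Lemma 3, when $\|X\|\le C\sqrt m$, fewer than $k$ indices $a\in B$ have $|s_a|\le\kappa$, except with probability $e^{-k}$.

Next apply (R) to $v$. By monotonicity of the one-dimensional marginals, each $a\notin B'$ satisfies $|\langle x_a,v\rangle|>1-\tau$ with conditional probability at most $\tau$. So fewer than $k$ such indices exist, except with probability $\binom mk\tau^k\le e^{-k}$.

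Finally, on the event of Lemma 1, the optimality of $v$ gives

$$\sum_{a\in B}|s_a|\big(1-|\langle x_a,v\rangle|\big)\le\langle y,u-v\rangle\le\frac\lambda2\|u\|^2\le k\kappa\tau.$$

So at most $k$ indices have both $|s_a|>\kappa$ and $|\langle x_a,v\rangle|\le1-\tau$.

Every index of $B\setminus B'$ is of one of these three kinds, so $|B\setminus B'|\le3k$. Since $|B'|\le|B|$, it follows that $|B\triangle B'|\le6k$.

*Step 2: the slabs are close.* We use a conditional form of the sample compression argument [15]. Condition on $y$, $B$ and $(x_a)_{a\in B}$. There are at most $(em/6k)^{6k}\le\eta^{-12\eta m}$ sets $I$ with $|I\triangle B|\le6k$. Fix one, and condition also on $(x_a)_{a\in I\setminus B}$. This determines $v_I$.

At least $m-d-6k\ge m/4$ points remain. By (R), they are independent with law $\mu$ conditioned on $H(u)$. The event $B'=I$ requires all of them to lie in $H(v_I)$. If $\mu(H(u)\setminus H(v_I))>\sqrt\eta$, this has probability at most $e^{-\sqrt\eta\,m/4}$. Hence, for small $c_1$,

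$$\mathbb P\big(|B\triangle B'|\le6k,\ \mu(H(u)\setminus H(v))>\sqrt\eta\big)\le\eta^{-12\eta m}e^{-\sqrt\eta\,m/4}\le e^{-\eta m}.$$

Conditioning on $y$, $B'$ and $(x_a)_{a\in B'}$ instead, and using the candidates $u_I$, gives the same bound for $H(v)\setminus H(u)$.

*Step 3: the vectors are close.* Outside the exceptional events above, the conclusions of Lemma 1 hold and $\mu(H(u)\triangle H(v))\le2\sqrt{c_1}\,\delta^2\rho^{-5}$. For small $c_1$, Lemma 4 with $p=1/(6\rho)$ gives $\min_\pm\|u\pm v\|\le\delta$. ∎

### 3.3. Delocalization of the dual solution

We now show that $u$ has little weight on any prescribed small set of directions. A direct use of the Poincaré inequality of [12] would cost a factor $\log d$. We avoid this loss by decomposing the variance along stochastic localization, as in [4, 14].

**Lemma 5.** *Let $F:\mathbb R^d\to\mathbb R^d$ be odd and $1$-Lipschitz. If $\|A\|\le1$ and $\|A\|_F\le\alpha\sqrt d$ with $\alpha>0$, then $\mathbb E\|AF(y)\|^2\le C\alpha^{2/3}d$.*

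**Proof.** Restricting $\nu$ to large centered balls and whitening gives standard laws that converge to $\nu$ in quadratic Wasserstein distance. So we may assume compact support and use (F5).

Put $M_t=\int F\,\mathrm d\nu_t$. By symmetry, $M_0=0$. The variance bound in (F5), applied to each coordinate of $AF$, gives

$$\mathbb E\|AF(y)\|^2\le\alpha^2d/t+\mathbb E\|M_t\|^2. \tag{6}$$

Let $\gamma_1,\dots,\gamma_d$ be the eigenvalues of $\Gamma_t$. Let $\xi_l$ be the corresponding principal coordinates, centered and normalized to be orthonormal in $L^2(\nu_t)$. Put $b_l=\int F\xi_l\,\mathrm d\nu_t$. Bessel's inequality and $\|F(x)\|\le\|x\|$ give $\sum_l\|b_l\|^2\le\int\|x\|^2\mathrm d\nu_t$. For every unit $w$ we also have $\langle w,b_l\rangle^2\le\operatorname{Var}_{\nu_t}\langle w,F\rangle\le1/t$, so $\|b_l\|^2\le1/t$. By Cauchy–Schwarz,

$$\|\operatorname{Cov}_{\nu_t}(F,x)\|_F^2=\sum_l\gamma_l\|b_l\|^2\le(\operatorname{tr}\Gamma_t^2)^{1/2}\Big(\frac1t\int\|x\|^2\mathrm d\nu_t\Big)^{1/2}.$$

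By Guan's bound and $\mathbb E\int\|x\|^2\mathrm d\nu_t=d$, the expectation of the right side is at most $Cd/\sqrt t$. Itô's isometry then gives $\mathbb E\|M_t\|^2\le Cd\sqrt t$. Take $t=\alpha^{4/3}$ in (6). ∎

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $0<\delta\le1$ and $\theta=(\delta/\rho)^C$. For every fixed matrix $A$ with $\|A\|\le1$ and $\|A\|_F\le\theta\sqrt d$,*

$$\mathbb P(\|Au\|>\delta)\le C\exp(-\theta d^{1/3}).$$

**Proof.** Take $\eta$ and $\lambda$ from Proposition 1 with accuracy $\delta/2$, and condition on $X$. The projection $F$ onto the symmetric convex set $\lambda K$ is odd and $1$-Lipschitz, and $v=F(y)/\lambda$. If $\theta\le c\delta^3\eta^{18}$, then Lemma 5 gives $\mathbb E\|AF(y)\|\le\delta\lambda/4$. By (F3),

$$\mathbb P(\|Av\|>\delta/2)\le C\exp(-c\delta\eta^6d^{1/3}).$$

Now use $\|Au\|\le\|Av\|+\min_\pm\|u\pm v\|$ and Proposition 1. Since $\delta/\rho\le1/2$, all constant factors in the requirements on $\theta$ are absorbed by a large exponent. ∎

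### 3.4. Excluding the other subspaces

We return to the setting of Theorem 1. Let $T$ attain $\omega_i$, let $Z$ be the matrix of the points $z_b$ drawn from the other subspaces, and put $\Lambda=n\rho$. Then $\Lambda\ge4$ and $N\le\Lambda d_0$.

The next lemma shows that any combination of these points that lies in $S_i$ has well-spread coefficients. It uses the usual net argument for nearly sparse vectors, as in [16].

**Lemma 6.** *Suppose $\omega_i\le1/2$. With probability at least $1-2ne^{-c\sqrt{d_0}}-e^{-d_0/(32\rho)}$, every $t$ with $Zt\in S_i$ satisfies*

$$\|t\|\le C_0\Lambda^3\|t\|_1/\sqrt{d_0},$$

*where $C_0$ is an absolute constant.*

**Proof.** Put $Q=I-T$, so that $Zt\in S_i$ implies $QZt=0$. For $j\ne i$ we have $\|QP_j\|\le2$ and $\|QP_j\|_F\ge\sqrt{d_0}/2$. Applying (F2) in each subspace gives

$$\|QZ\|\le C\sqrt{\rho N}\le C_1\Lambda\sqrt{d_0},$$

except with probability $2ne^{-c\sqrt{d_0}}$.

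Fix a unit vector $t$. The vector $QZt$ is even and log-concave. Its covariance has trace at least $d_0/4$, norm at most $4\rho$ and rank at most $\Lambda d_0$. The eigenvalues below $1/(8\Lambda)$ contribute at most $d_0/8$ to the trace. So at least $l=\lceil d_0/(32\rho)\rceil$ eigenvalues are at least $1/(8\Lambda)$. Applying (F1) in $l$ such eigendirections gives

$$\mathbb P(\|QZt\|\le2h)\le e^{-2l},\qquad h=c\sqrt{d_0}/\Lambda.$$

Put $\zeta=h/(C_1\Lambda\sqrt{d_0})$ and $k=\lfloor c'd_0/\Lambda^2\rfloor$. If $k\ge1$, the $k$-sparse unit vectors have a $\zeta$-net of size at most $(3eN/(k\zeta))^k$. This is at most $e^l$ for a small absolute $c'$. Thus, except with further probability $e^{-l}$, we have $\|QZt\|\ge h\|t\|$ for all $k$-sparse $t$. For $k=0$ this is trivial.

Now let $QZt=0$. Write $t=t'+t''$, where $t'$ contains the $k$ entries of largest magnitude. Then

$$h\|t'\|\le\|QZt''\|\le(h/\zeta)\|t''\|,\qquad\|t''\|\le\|t\|_1/\sqrt{k+1}.$$

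Hence $\|t\|\le(1+1/\zeta)\|t\|_1/\sqrt{k+1}$, which gives the claim. ∎

**Proof of Theorem 1.** Let $J:S_i\to\mathbb R^{d_i}$ be a linear isomorphism that makes $\mu_i$ standard. By (4), $\|J\|\le1$. Let $u$ be the dual solution in (3) for the matrix $JY_i$ and the point $Jy$. Then $\langle u,Jy\rangle$ is the least $\ell_1$ norm of a representation of $y$ by $Y_i$.

For $j\ne i$, the matrix $A_j=(JTP_j)^\top$ satisfies $\|A_j\|\le1$ and $\|A_j\|_F\le\omega_i\sqrt{d_i}$. Apply Theorem 2 with

$$\delta=\frac1{C_2\sqrt\rho\,\log\Lambda},$$

where $C_2$ is a large absolute constant. Since $\log\Lambda\le\rho\log2n$, we have $\varepsilon\le\theta$ when the exponent in Theorem 1 is large enough. So $\|A_ju\|\le\delta$ for all $j\ne i$, except with probability $Cn\exp(-\varepsilon d_0^{1/3})$.

Condition on $Y_i$ and $y$ for which this holds. The variables $\phi_b=\langle u,JTz_b\rangle$ are independent, even and log-concave. Their standard deviations are at most $\sqrt\rho\,\delta=1/(C_2\log\Lambda)$. Put

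$$r_b=(|\phi_b|-\tfrac12)_+,\qquad\beta=\Lambda^{-C_2/2},\qquad g=\frac{d_0}{4C_0^2\Lambda^6}.$$

The tail bound in §2.2 gives $\mathbb P(r_b>x)\le\beta e^{1-x}$ for $x\ge0$. Hence $\mathbb Er_b^q\le C\beta$ for $1\le q\le12$. In particular, $\mathbb E\|r\|^2\le C\beta\Lambda d_0\le g/2$ for large $C_2$. Rosenthal's inequality gives

$$\mathbb E\big(\|r\|^2-\mathbb E\|r\|^2\big)^6\le C\big(\beta N+(\beta N)^3\big)\le C\beta N^3.$$

Using $d_0\ge N/\Lambda$, we obtain for large $C_2$

$$\mathbb P(\|r\|^2\ge g)\le C\beta\Lambda^{42}N^{-3}\le N^{-3}.$$

Assume now that $\|r\|^2<g$ and that the conclusion of Lemma 6 holds. The failure probabilities sum to at most the stated bound. Consider any representation $y=Y_is_i+Zt$ with $t\ne0$. Then $Zt\in S_i$, so $\|r\|\|t\|<\frac12\|t\|_1$. Applying the functional $\langle u,JT\,\cdot\,\rangle$ gives

$$\langle u,Jy\rangle\le\|s_i\|_1+\sum_b|\phi_b||t_b|\le\|s_i\|_1+\tfrac12\|t\|_1+\|r\|\|t\|<\|s_i\|_1+\|t\|_1.$$

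So this representation is not optimal, and every solution of (1) has $t=0$. By §2.1, the solution is unique and its support is a basis of $S_i$. ∎

## 4. Application to segmentation

### 4.1. Exact segmentation of the data

SSC solves (1) for each data point, with that point removed from $Y$. As observed in [6, 24], the spans of the selected points can then be used to identify the clusters.

**Corollary 1.** *Assume (4) with $N_j\ge2d_j+1$, and let $\varepsilon$ be as in Theorem 1. Suppose that either*

$$\sum_jd_j-\dim\sum_jS_j\le\varepsilon^2d_0\qquad\text{or}\qquad\max_{i\ne j}\operatorname{aff}(S_i,S_j)\le\varepsilon\sqrt{d_0}.$$

*With probability at least $1-2N^{-2}-CnN\exp(-\varepsilon d_0^{1/3})$, all $N$ representations are block sparse. Grouping the points by the span of their supports then gives the true segmentation.*

**Proof.** We have $\dim E_i\le\sum_jd_j-\dim\sum_jS_j$. By (5), either hypothesis gives $\omega_i\le\varepsilon$ for all $i$. Apply Theorem 1 to each point and take a union bound. Each support spans the subspace of its point, and the subspaces are distinct because $\omega_i<1$. ∎

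With zero on its right side, the first hypothesis is the independence assumption of [5].

### 4.2. Other distributions

**Uniform points on spheres.** The model behind (2) is not log-concave, but the proof covers it when $d_0\ge4$. Sections 3.2 and 3.3 use $\mu$ only through general position, the norm bound (F2), and its marginals of dimension one and two. For a sphere, the first two are classical and these marginals are log-concave. Rescaling $y$ does not change the support of the solution, so $y$ may be taken Gaussian.

In Lemma 6, multiply the columns by independent factors that make them Gaussian with the same covariance. These factors lie in $[1/2,2]$ except with probability $2Ne^{-cd_0}$, so $C_0$ changes by at most a factor of four. This extra probability is absorbed whenever the bound of Theorem 1 is nontrivial, since then $d_0\ge\rho$. The rest of the proof uses only one-dimensional marginals. Thus, for fixed $n$ and $\rho$ and large dimension, Theorem 1 improves on (2) in its own model as well.

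**Covariance alone is not enough.** Let $S_1\cap S_2$ be spanned by a unit vector $e$, so that $\omega_1\le d_0^{-1/2}$. Put $p_1=1/2$ and $p_2=1/4$. With probability $p_j$, let a sample from $S_j$ be $\pm e/\sqrt{p_j}$, with a fair sign. Otherwise, let it be a centered Gaussian on $S_j\cap e^\perp$ with variance $1/(1-p_j)$ in each direction. These laws are symmetric and have covariance $P_j$.

With probability $1/2$, a new point from $S_1$ is $\pm\sqrt2e$. Its cost in $Y_1$ is at least $1$, whereas any sample $\pm2e$ in $Y_2$ represents it at cost $1/\sqrt2$. So log-concavity cannot simply be dropped from Theorem 1.

## 5. Conclusions

We have extended the block sparsity theorem of [5] to dependent and intersecting subspaces carrying arbitrary well-conditioned symmetric log-concave laws, without changing the $\ell_1$ program. The tolerated overlap is independent of the dimension. Stability of the dual solution takes the place of rotation invariance in the proof. Our argument does not determine the best dependence on $\rho$ and $n$, and it does not cover asymmetric laws or noise.
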